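\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\mR}{{\cal R}}
\newcommand{\mM}{{\cal M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Bayesian Fusion via Log-Concave Priors:\\ the Exact Rate for Well Separated Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $t$-fusion prior recovers a bounded signal with $k$ jumps from $n$ Gaussian observations with posterior squared error $O(k\log n)$. We determine how much of this accuracy survives if the prior must be log-concave. Suppose that the noise variance is known, the signal is bounded, and $N=n/k$ is large. Over signals whose blocks have length at least $L$, where $N^{3/5}\log^3N\le L\le N/8$, the best worst-case posterior squared error among all log-concave priors has exact order $k^{4/5}n^{1/5}$. In particular, a single jump of known height forces an error of order $n^{1/5}$. The lower bound uses the thin-shell theorem, and an explicit prior attains it. For $k\ge2$ and smaller $L$ we find the optimal rate up to a logarithmic factor. We also show that, at $k$ well separated jumps of constant size, the Bayesian fused lasso has posterior squared error at least of order $\sqrt{nk}$, however its scale is chosen from the data.
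\end{abstract}

\section{Introduction}\label{intro}
Convexity costs little in the frequentist estimation of a step function. The minimax squared error for $k\ge 2$ jumps among $n$ points has order $k\log(en/k)$, see \cite{GHZ}. When the jumps are roughly evenly spaced, a suitably tuned $L_1$ fusion estimator \cite{TSRZK} reaches this rate up to logarithmic factors \cite{GLCS}. The Bayesian analogue of a convex penalty is a log-concave prior. Such priors are attractive because their posteriors are unimodal and come with general polynomial time sampling guarantees \cite{LV}.

We study these priors in the model
\begin{equation}\label{model}
y_i=\theta_i^*+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $\varepsilon_i$ are independent $N(0,1)$ variables and at most $k$ of the differences $\vartheta_i^*=\theta_i^*-\theta_{i-1}^*$ are nonzero. Song and Cheng \cite{SC} proved that independent $t$ priors on the differences give posterior squared error $O(k\log n)$. Comparable rates are known for horseshoe priors \cite{Ban}, for $t$ priors on graphs \cite{BS}, and for empirical priors on partitions \cite{LMS}. None of these priors is log-concave. Song and Cheng also found in simulations that the Laplace fusion prior of \cite{KGGC} blurs the blocks at every scale they tried, and they noted that their proof does not apply to light tails. This leaves open whether some better designed log-concave prior, with arbitrary dependence between the differences, could match $t$-fusion on a signal made of a few long blocks.

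The closest negative results concern particular families of priors. Laplace and related priors are suboptimal for sparse vectors \cite{CSV,BDPP}. Gaussian series priors are suboptimal for spatially inhomogeneous functions \cite{AW}, and upper and lower bounds for Laplace series priors are given in \cite{ADH,ACE}. Lassas and Siltanen \cite{LS} showed that the total variation prior ceases to preserve edges when the mesh is refined and the measurement is kept fixed. We know of no earlier bound for well separated jumps that covers every log-concave prior.

We show that for bounded signals with well separated jumps, the best squared error available to log-concave priors has order $k^{4/5}n^{1/5}$. The theorem of \cite{SC} therefore cannot be extended to any log-concave prior, even when the only unknown is the position of one jump. The exponent may be unexpected. One might guess that a log-concave prior cannot treat the steps better than their convex hull, the bounded monotone sequences, where the minimax squared error has order $n^{1/3}$. Our construction shows that it can. The lower bound rests on an inequality (Lemma \ref{transfer}) which limits the number of directions in which the posterior covariance can react when the jump moves. Finally, we prove that the Laplace fusion prior has squared error at least of order $\sqrt{nk}$ at $k$ well separated jumps of constant size. For one such jump, Laplace fusion thus has error at least $n^{1/2}$, the best log-concave prior has worst-case error $n^{1/5}$, and $t$-fusion has error at most $\log n$, all up to constants.

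Section \ref{secmain} describes our prior and states the bounds for the log-concave class. Section \ref{seclap} treats Laplace fusion, and Section \ref{end} discusses limitations. The proofs are collected in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $(a,b]$ for the integers $i$ with $a<i\le b$, and $N=n/k$, where $k\ge1$. A bound $H>0$ on the signal is fixed throughout. The positive constants $c,C,N_0$ depend only on $H$ unless stated otherwise, and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Bayesian fusion via log-concave priors}\label{secmain}
\subsection{Bayesian modeling}\label{secmodel}
Let $\Theta(k,L)$ be the set of $\theta\in[-H,H]^n$ that have at most $k$ jumps and whose constant blocks all have length at least $L$. A prior $\pi$ is \emph{log-concave} if it is a nonzero measure with density $e^{-V}$ on some affine subspace of $\BR^n$, where $V$ is convex with values in $(-\infty,\infty]$. It may be improper, and it may depend on $n,k,L$ and $H$. We measure its performance by
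\[
\mR(\pi,\theta^*)=E_{\theta^*}\int\|\theta-\theta^*\|^2\,\pi(d\theta|y).
\]

We now construct a log-concave prior which shrinks strongly in flat regions and weakly near jumps. A \emph{dyadic interval} is a set $I=(qr,(q+1)r]\subset(0,n]$, where $q$ is an integer and $r$ is a power of two. For a dyadic $J$ with $|J|\ge2$, let $\psi_J$ be the Haar vector, equal to $-|J|^{-1/2}$ on the left half of $J$ and to $|J|^{-1/2}$ on the right half. Put $x_J=\psi_J^T\theta$. Let $I^\pm=I\pm|I|$ be the neighbors of $I$, and define
\[
z_I(\theta)=\frac1{|I|}\Big(\sum_{i\in I^+}\theta_i-\sum_{i\in I^-}\theta_i\Big),\qquad
T_{m,I}(\theta)=\frac1{\sqrt m}\sum_{J\subset I,\ |J|=m}|x_J|,
\]
with $z_I=0$ if a neighbor is not contained in $(0,n]$. So $z_I$ is the net change across $I$, and $T_{m,I}$ is the roughness inside $I$ at scale $m$.

Define the rate function
\[
\rho(N,L)=\min\Big\{N^{1/3},\ \max\big(N^{1/5},\sqrt{N/L}\big)\Big\},
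\]
and let $R$ be the smallest power of two with $R\ge\rho(N,L/\log^3N)$. Let $\mM$ be the set of scales $m=2^{j-1}R\le N$, $j\ge1$. For such a scale put
\[
\gamma_m=\sqrt R\max\Big(\frac1{j^{2}},\frac1{\log N}\Big),\qquad
\delta_m=\frac{\gamma_m}{\sqrt m},\qquad L_m=\min(L/2,\ R^3j^6),
\]
\[
w_m(r)=\gamma_m\sqrt r\,(r/L_m)^{1/4},\qquad g_{m,I}(\theta)=A\,(|z_I(\theta)|-\delta_m)_+,
\]
where $A$ is an absolute constant fixed in the proof. Let $\theta^\circ$ be the projection of $\theta$ on the orthogonal complement of $\{\psi_J:|J|\le N\}$. The \emph{gated fusion prior} $\pi_{\rm G}$ lives on the subspace $\{x_J=0\mbox{ for all }|J|<R\}$, where its density is proportional to $e^{-V}$ with
\begin{equation}\label{prior}
V(\theta)=\frac{\|\theta^\circ\|^2}{2n}+\sum_{m\in\mM}\Big\{\gamma_m\sum_{|J|=m}|x_J|
+\sum_{m\le|I|\le L_m}w_m(|I|)\max\big(T_{m,I}(\theta),\,g_{m,I}(\theta)\big)\Big\}.
\end{equation}
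The inner sums run over dyadic intervals. Every term is convex, so $\pi_{\rm G}$ is log-concave, and the first two terms make it proper. In a flat region the gate $g_{m,I}$ vanishes and roughness is heavily penalized. When $I$ contains a clear jump, the maximum equals $g_{m,I}$, and a moderate amount of roughness inside $I$ is free. Maxima over nested groups have been used to build hierarchical penalties in \cite{ZRY}.

\subsection{Posterior contraction of log-concave fusion}
Our first result applies to the whole log-concave class, and it needs only signals with two known levels.

\begin{theorem}[Lower bound]\label{thm1}
Let $N\ge N_0$ and $1\le L\le N/8$. For every log-concave prior $\pi$ there is a $\theta^*\in\Theta(k,L)\cap\{0,H\}^n$ such that
\[
\mR(\pi,\theta^*)\ge c\,kN^{1/5}.
\]
If $k\ge2$, the same holds with $\rho(N,L)$ in place of $N^{1/5}$.
\end{theorem}

The matching upper bound needs no minimal jump size.

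\begin{theorem}[Upper bound]\label{thm2}
Let $N\ge N_0$ and $1\le L\le N/8$. For all $\theta^*\in\Theta(k,L)$,
\[
\mR(\pi_{\rm G},\theta^*)\le C\,k\,\rho(N,L/\log^3N).
\]
\end{theorem}

The loss $\|\theta-\theta^*\|$ has bounded variance under any log-concave prior, so both theorems also describe where the posterior puts its mass.

\begin{corollary}[Exact rate]\label{cor}
Let $N\ge N_0$ and $N^{3/5}\log^3N\le L\le N/8$. Then
\[
\inf_{\pi\ {\rm log\mbox{-}concave}}\ \sup_{\theta^*\in\Theta(k,L)}\mR(\pi,\theta^*)\asymp k^{4/5}n^{1/5}.
\]
If $N\to\infty$, then for any sequence of log-concave priors $\pi$,
\[
\begin{split}
\inf_{\theta^*\in\Theta(k,L)}E_{\theta^*}\pi\big(\|\theta-\theta^*\|^2\le c\,k^{4/5}n^{1/5}\,\big|\,y\big)&\to0,\\
\sup_{\theta^*\in\Theta(k,L)}E_{\theta^*}\pi_{\rm G}\big(\|\theta-\theta^*\|^2\ge C\,k^{4/5}n^{1/5}\,\big|\,y\big)&\to0.
\end{split}
\]
\end{corollary}

Hence no log-concave prior attains the rate $k\log n$ of \cite{SC} when $N/\log^5n\to\infty$. For $k\ge2$ the theorems also show how the spacing matters. The optimal error per jump has order $N^{1/3}$ when $L\le N^{1/3}$, and order $N^{1/5}$ when $L\ge N^{3/5}\log^3N$. In between it equals $\sqrt{N/L}$ up to a factor $\log^{3/2}N$. In particular, the exponent $3/5$ in Corollary \ref{cor} cannot be lowered.

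Here is an informal explanation of the exponent $1/5$. Suppose that the error is at most $R$ for every position of a single jump, and cut $(0,n]$ into about $n/R$ cells whose length has order $R$. Moving the jump by $d$ cells changes the log marginal likelihood by $O(R\sqrt d)$. Log-concavity turns this into two constraints. First, the posterior variance in a cell at distance $d$ from the jump is at least of order $1/(Rd)$. Second, the move can change the covariance by a constant factor in only $O(R\sqrt d)$ directions. For $d\gg R^2$ these are a negligible fraction of the $d$ cells. So the variance stops decaying at $d=R^2$, where it is $R^{-3}$. Summing over the cells gives $R\ge c(n/R)R^{-3}$.

\section{Posterior contraction of Laplace fusion}\label{seclap}
Let $\pi_\lambda$ be the Laplace fusion prior,
\[
\pi_\lambda(\theta)\propto\exp\Big\{-\frac{\theta_1^2}{2\lambda_1}-\lambda\sum_{i=2}^n|\vartheta_i|\Big\},\qquad \vartheta_i=\theta_i-\theta_{i-1},
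\]
where $\lambda_1>0$ is arbitrary. It falls polynomially short of the log-concave optimum.

\begin{theorem}\label{thm3}
Let $N\to\infty$ and fix $h>0$. Suppose that $\theta^*\in\Theta(k,\sqrt N)$ has exactly $k$ jumps, each of size at least $h$. There is a $c=c(h,H)>0$ such that, in probability,
\[
\sup_{\lambda>0}\ \pi_\lambda\big(\|\theta-\theta^*\|^2\le c\sqrt{nk}\,\big|\,y\big)\to0.
\]
\end{theorem}

The supremum is taken for each $y$, so the theorem covers every empirical Bayes choice of $\lambda$ and every hyperprior on $\lambda$. It confirms the behavior seen in the simulations of \cite{SC}. For $\lambda\le\sqrt N$ the posterior variance is too large. For $\lambda>\sqrt N$ a typical jump contributes an error of order at least $\sqrt N$. The second part of the proof uses the observation in \cite{SC} that the conditional prior of $\theta_i$ is flat between its two neighbors.

\section{Final remarks}\label{end}
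For bounded signals with a few well separated jumps, a convex penalty loses only logarithmic factors, while a log-concave prior loses a power of $n$. This supports the use of priors that are not log-concave, such as $t$-fusion, when the whole posterior is of interest.

Our results assume a known noise variance. Theorem \ref{thm1} does not cover mixtures of log-concave priors, and it cannot cover all of them, since $t$-fusion is itself a Gaussian mixture. The prior (\ref{prior}) is tuned to $k$ and $L$ and has large constants; its purpose is to show that the lower bound is sharp. We have not closed the logarithmic gap at intermediate spacings, and we prove no upper bound to match Theorem \ref{thm3}.

\appendix
\section{Appendix}
We begin with the known results that the proofs need. The Pr\'ekopa--Leindler inequality, and the resulting log-concavity of marginals and convolutions, are used freely \cite[Chapter 1]{BGVV}.

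\begin{lemma}\label{facts}
(i) {\rm\cite[Chapter 2]{BGVV}} If a real variable $Z$ has a log-concave density $p$, then $P(Z\ge EZ)\ge1/e$, $p(EZ)\ge e^{-1}\sup p$, and $EZ^2\le C(E|Z|)^2$.

(ii) {\rm\cite{BL}} Let $\mu$ be a posterior for model (\ref{model}) under a log-concave prior. Then $\Var_\mu f\le1$ for every $1$-Lipschitz $f$. Moreover $W_2^2(\mu',\mu)\le2\,{\rm KL}(\mu'\|\mu)$ for every probability measure $\mu'$, where $W_2$ is the quadratic Wasserstein distance.

(iii) {\rm\cite{Har}} A coordinatewise nondecreasing function and a coordinatewise nonincreasing function of independent real variables have nonpositive covariance.
\end{lemma}

\begin{lemma}[Thin-shell theorem, Theorem 1.1 of \cite{KL}]\label{shell}
There is an absolute constant $C_0$ such that $\Var(\|X\|^2)\le C_0d$ for every log-concave random vector $X\in\BR^d$ with mean zero and identity covariance.
\end{lemma}

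For a log-concave measure $\nu$ on $\BR^p$ and $a\in\BR^p$, define
\[
F(a)=-\log\int e^{-\|\theta-a\|^2/2}\nu(d\theta),\qquad \mu_a(d\theta)=e^{F(a)-\|\theta-a\|^2/2}\nu(d\theta).
\]
Let $\widehat\theta_a$ and $\Sigma_a$ be the mean and covariance of $\mu_a$, and put
\[
\err(a)=\int\|\theta-a\|^2d\mu_a=\|\widehat\theta_a-a\|^2+\tr\Sigma_a .
\]
The function $F$ is smooth and convex, and $\nabla F(a)=a-\widehat\theta_a$.

In the next two lemmas we assume that $\nu$ has a positive density on $\BR^p$, that $\|a-b\|\ge1$, and that $\err(a),\err(b)\le R$ for some number $R\ge1$. Put
\[
\Delta=2\sqrt R\,\|a-b\|,\qquad a_s=a+s(b-a),\qquad f(s)=F(a_s).
\]
Then $|f'|\le\Delta/2$ at $s=0$ and $s=1$, and hence on $[0,1]$ by convexity.

\begin{lemma}\label{anchor}
For all $u\in\BR^p$, $\{u^T(\widehat\theta_b-\widehat\theta_a)\}^2\le e^5\Delta^2u^T\Sigma_au$. Equivalently, $\|\Sigma_a^{-1/2}(\widehat\theta_b-\widehat\theta_a)\|^2\le e^5\Delta^2$.
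\end{lemma}
\begin{proof}
We may assume that $t=u^T(\widehat\theta_b-\widehat\theta_a)>0$. Let $S_s=\{\theta:u^T(\theta-\widehat\theta_a)\ge st\}$ and $\alpha=1/\Delta$. By Lemma \ref{facts}(i), $\mu_a(S_0)$ and $\mu_b(S_1)$ are at least $1/e$. Since $S_\alpha=(1-\alpha)S_0+\alpha S_1$ and $\|\theta-a\|^2$ is jointly convex, the Pr\'ekopa--Leindler inequality gives
\[
\mu_{a_\alpha}(S_\alpha)\ge\exp\{f(\alpha)-(1-\alpha)f(0)-\alpha f(1)-1\}\ge e^{-\alpha\Delta-1}=e^{-2}.
\]
By convexity of $f$,
\[
\int\Big(\frac{d\mu_{a_\alpha}}{d\mu_a}\Big)^2d\mu_a=\exp\{2f(\alpha)-f(0)-f(2\alpha)+\alpha^2\|a-b\|^2\}\le e.
\]
The Cauchy--Schwarz inequality now gives $\mu_a(S_\alpha)\ge e^{-5}$, while Chebyshev's inequality gives $\mu_a(S_\alpha)\le u^T\Sigma_au/(\alpha t)^2$.
\end{proof}

The next lemma is the main step. Eldan and Klartag \cite{EK} used thin-shell bounds to control the determinant of the covariance along exponential tilts. Applied directly, their argument gives the lemma with $\|a-b\|^2$ in place of $\Delta$, which is too weak here. We instead tilt the position $s$ on the segment, jointly with many copies of $\theta$.

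\begin{lemma}\label{transfer}
For every $p\times d$ matrix $W$,
\[
\log\det(I_d+W^T\Sigma_a^{-1}W)\le\log\det(I_d+W^T\Sigma_b^{-1}W)+\sqrt{2C_0d\Delta}.
\]
\end{lemma}
\begin{proof}
We first show that, for every $d\times p$ matrix $P$ of rank $d$,
\begin{equation}\label{logdet}
\big|\log\det(P\Sigma_bP^T)-\log\det(P\Sigma_aP^T)\big|\le\sqrt{2C_0d\Delta}.
\end{equation}
For an integer $q$ and $\beta\in[-\Delta,\Delta]$, give $(s,\theta^{(1)},\dots,\theta^{(q)})\in[0,1]\times\BR^{pq}$ the log-concave law proportional to
\[
e^{q\beta s}\,ds\prod_{i=1}^qe^{-\|\theta^{(i)}-a_s\|^2/2}\nu(d\theta^{(i)}).
\]
Then $s$ has density proportional to $e^{q(\beta s-f(s))}$, and given $s$ the $\theta^{(i)}$ are independent with law $\mu_{a_s}$. The vector $X=(P\theta^{(1)},\dots,P\theta^{(q)})\in\BR^{qd}$ is log-concave. Let $K_\beta$ be its covariance. Differentiating under the integral and applying Lemma \ref{shell},
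\[
\Big|\frac{d}{d\beta}\log\det K_\beta\Big|=q\,\Big|\Cov_\beta\big(s,\|K_\beta^{-1/2}(X-E_\beta X)\|^2\big)\Big|\le q\sqrt{C_0d}\,\sqrt{q\Var_\beta(s)}.
\]
We have $\int_{-\Delta}^\Delta q\Var_\beta(s)\,d\beta=E_\Delta s-E_{-\Delta}s\le1$. So by the Cauchy--Schwarz inequality,
\begin{equation}\label{lift}
|\log\det K_\Delta-\log\det K_{-\Delta}|\le q\sqrt{2C_0d\Delta}.
\end{equation}
Now $K_\beta=I_q\otimes K'+{\bf 1}{\bf 1}^T\otimes K''$, where $K'=E_\beta(P\Sigma_{a_s}P^T)$ and $K''=\Cov_\beta(P\widehat\theta_{a_s})$. Hence
\[
\log\det K_\beta=(q-1)\log\det K'+\log\det(K'+qK'').
\]
Let $q\to\infty$. The last term is $O(\log q)$, because $\widehat\theta_{a_s}$ and $\Sigma_{a_s}\succ0$ are continuous on $[0,1]$. Since $|f'|\le\Delta/2$, the variable $s$ tends in probability to $1$ when $\beta=\Delta$, and to $0$ when $\beta=-\Delta$. Dividing (\ref{lift}) by $q$ proves (\ref{logdet}).

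Write $G_a=W^T\Sigma_a^{-1}W$ and $G_b=W^T\Sigma_b^{-1}W$. If $W$ has rank $d$, take $P=W^T\Sigma_a^{-1}$, so that $PW=P\Sigma_aP^T=G_a$. The Cauchy--Binet formula, the Cauchy--Schwarz inequality and (\ref{logdet}) give
\[
(\det G_a)^2\le\det(P\Sigma_bP^T)\det G_b\le e^{\sqrt{2C_0d\Delta}}\det G_a\det G_b .
\]
Thus $\det G_a\le e^{\sqrt{2C_0d\Delta}}\det G_b$, and this is trivial if $W$ has smaller rank. Applied to subsets of the columns of $W$, the same inequality holds for all principal minors. The lemma follows because $\det(I_d+G)$ is one plus the sum of the principal minors of $G$.
\end{proof}

\begin{lemma}\label{window}
Let $\nu$ be any log-concave measure on $\BR^p$, where $p\ge N_0$.

(a) If $a=H1_{(\tau,p]}$ with $\tau$ uniform on $(p/4,3p/4]$, then $1+E\err(a)\ge cp^{1/5}$.

(b) Let $B$ be an integer with $p^{1/3}\le B\le p/4$. Let $a=0$ with probability $1/2$, and otherwise let $a=H1_{(\tau,\tau+B]}$ with $\tau$ uniform on $(p/4,p/2]$. Then $1+E\err(a)\ge c\sqrt{p/B}$.
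\end{lemma}
\begin{proof}
If $\nu$ is replaced by $\nu*N(0,\eta I)$, then $\mu_a$ becomes the mixture of the laws $N(\frac{\theta+\eta a}{1+\eta},\frac{\eta}{1+\eta}I)$ with weights proportional to $e^{-\|\theta-a\|^2/(2+2\eta)}\nu(d\theta)$. So $\err(a)$ converges to its original value as $\eta\to0$, and we may assume that $\nu$ has a positive density.

Put $R=1+4E\err(a)$ and $\ell=\lceil64R/H^2\rceil\le CR$. Call $\tau$ \emph{good} if its signal has error at most $R$. In both parts at least half of the values of $\tau$ are good, and in part (b) also $\err(0)\le R$.

\emph{Part (a).} We may assume that $R\le p^{1/5}$. Taking every $\ell$th good value, we find good $\tau_0<\dots<\tau_D$ with gaps at least $\ell$, where $D$ is a power of two and
\begin{equation}\label{pD}
p\le CRD.
\end{equation}
It suffices to prove $D\le CR^4$. Let $d_0$ be the power of two in $[R^2,2R^2)$. We may assume that $D\ge d_0$.

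Write $a^i,\widehat\theta_i,\Sigma_i$ for the signal, mean and covariance that belong to $\tau_i$. Put $v_j=\widehat\theta_{j-1}-\widehat\theta_j$. For a dyadic interval $J=(i,i+d]\subset(0,D]$, let $W_J$ have columns $v_j$, $j\in J$, and define
\[
\Phi(J)=\log\det\big(I_d+R^{-4}W_J^T\Sigma_i^{-1}W_J\big),\qquad\Lambda_J=\tau_{i+d}-\tau_i .
\]
For $i\le j\le i+d$ we have $\|a^j-a^i\|^2\le H^2\Lambda_J$. Also $\sum_{|J|=d}\Lambda_J\le p$ for each $d$.

We first bound $\Phi((0,D])$ from above. Lemma \ref{anchor} gives $v_j^T\Sigma_i^{-1}v_j\le CR\Lambda_J$ for $j\in J$. Using $\log\det(I+G)\le\tr G$ and (\ref{pD}),
\[
\sum_{|J|=d_0}\Phi(J)\le Cd_0\,p/R^3\le CD .
\]
Next let $J=(i,i+d]$ with $d>d_0$, and let $J',J''$ be its left and right halves. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. For the matrix that defines $\Phi(J)$, the first block gives $\Phi(J')$. In the second block we replace $\Sigma_i$ by $\Sigma_{i+d/2}$, using Lemma \ref{transfer} with $\Delta\le2H\sqrt{R\Lambda_J}$. This gives
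\[
\Phi(J)\le\Phi(J')+\Phi(J'')+C\sqrt d\,(R\Lambda_J)^{1/4}.
\]
By concavity and (\ref{pD}), the sum of the last term over the $D/d$ intervals of length $d$ is at most
\[
C\,\frac Dd\,\sqrt d\,\Big(\frac{Rpd}{D}\Big)^{1/4}\le CD\Big(\frac{R^2}{d}\Big)^{1/4}.
\]
These bounds form a geometric series over $d=2d_0,4d_0,\dots,D$. Therefore
\begin{equation}\label{phi}
\Phi((0,D])\le CD.
\end{equation}

For a bound from below, let $W=W_{(0,D]}$, and let $U$ have columns $a^{j-1}-a^j$. These columns are orthogonal with norms at least $8\sqrt R$. The columns of $W-U$ have norms at most $2\sqrt R$, so at most $D/4$ singular values of $W-U$ exceed $4\sqrt R$. Hence $\|Wx\|^2\ge16R\|x\|^2$ on a subspace of dimension at least $3D/4$. Since $\tr\Sigma_0\le R$, at most $D/4$ eigenvalues of $\Sigma_0$ exceed $4R/D$. Requiring $Wx$ to be orthogonal to their eigenvectors leaves a subspace of dimension at least $D/2$, on which $x^TW^T\Sigma_0^{-1}Wx\ge4D\|x\|^2$. Thus
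\[
\Phi((0,D])\ge\frac D2\log(1+4D/R^4).
\]
Together with (\ref{phi}), this gives $D\le CR^4$.

\emph{Part (b).} Here the subscript $0$ refers to $a=0$. If $\ell>B$, then $R\ge cB\ge c\sqrt{p/B}$. Otherwise, for a good $\tau$ with signal $b$, put $u=(1_{(\tau,\tau+\ell]}-1_{(\tau-\ell,\tau]})/\sqrt{2\ell}$. Then
\[
u^T(\widehat\theta_b-\widehat\theta_0)\ge H\sqrt{\ell/2}-2\sqrt R\ge\sqrt R.
\]
Lemma \ref{anchor}, with $\Delta^2=4RH^2B$, gives $u^T\Sigma_0u\ge c/B$. Taking every $(2\ell)$th good value gives at least $cp/R$ such vectors $u$, and they are orthonormal. So $R\ge\tr\Sigma_0\ge cp/(RB)$.
\end{proof}

\begin{lemma}\label{oned}
Let $u\sim N(x^*,1)$, and given $u$ let $x$ have density proportional to $e^{-(x-u)^2/2-\lambda|x|}$, where $\lambda>0$. Then $\Var(x)\le2$, $E|x|\le|x^*|+2$ and $E(x-x^*)^2\le3+2\lambda^2$. If $x^*=0$, then $Ex^2\le32/\lambda^2$.
\end{lemma}
\begin{proof}
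The function $E(x|u)$ is odd in $u$, has derivative $\Var(x|u)\le1$, and lies within $\lambda$ of $u$. This gives the first three claims. Integration by parts against $x|x|$ gives
\[
(\lambda-|u|)\,E(x^2|u)\le2E(|x|\,|\,u).
\]
So $E(x^2|u)\le16/\lambda^2$ when $|u|\le\lambda/2$. Otherwise $E(x^2|u)\le1+u^2\le4u^2(1+u^2)/\lambda^2$. Averaging over $u\sim N(0,1)$ gives the last claim.
\end{proof}

\vskip0.1in
{\noindent\bf Proof of Theorem \ref{thm1}}

Take $k$ consecutive windows of length $p=\lfloor N\rfloor$. In each window, independently, place one jump as in Lemma \ref{window}(a). Let the signal start at $0$ and alternate between $0$ and $H$. All blocks have length at least $p/4\ge L$, so this random $\theta^*$ lies in $\Theta(k,L)\cap\{0,H\}^n$.

Fix a window $Q$, and condition on $\varepsilon$ and on the jump positions in the other windows. The marginal posterior of $\theta_Q$ is $\mu_a$ with $a=\theta_Q^*$, where $\nu$ is the $\theta_Q$-marginal of
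\[
\exp\{\varepsilon_Q^T\theta_Q-\|y_{Q^c}-\theta_{Q^c}\|^2/2\}\,\pi(d\theta).
\]
This $\nu$ is log-concave, and it does not depend on the position of the jump in $Q$. So Lemma \ref{window}(a) applies, after the reflection $\theta_i\mapsto H-\theta_i$ if the jump is downward. Summing over the windows, the average of $\mR(\pi,\theta^*)$ is at least $k(cN^{1/5}-1)$. This proves the first claim.

For $k\ge2$, use $\lfloor k/2\rfloor$ windows carrying independent signals as in Lemma \ref{window}(b), with $B=\lceil\max(L,N^{1/3})\rceil$, and set $\theta^*=0$ elsewhere. The same argument gives an average risk of at least $\lfloor k/2\rfloor\{c\min(N^{1/3},\sqrt{N/L})-1\}$. The larger of the two bounds is at least $ck\rho(N,L)$. \qed

\vskip0.2in
{\noindent\bf Proof of Theorem \ref{thm2}}

Here $R$ is as in Section \ref{secmodel}, and we must show that $\mR(\pi_{\rm G},\theta^*)\le CkR$. We compare the posterior with a product measure whose weights depend on $\theta^*$. Put $\xi=\theta-\theta^*$, and mark values at $\theta^*$ with a star. Sums over $r$ run over powers of two in $[m,L_m]$.

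\emph{Step 1: the parameters.} For $N\ge N_0$ we have $\gamma_m\ge1$, and
\begin{equation}\label{par}
\begin{gathered}
\sum_m\gamma_m\le C\sqrt R,\qquad L_m\le Cm\gamma_m^4,\\
\sum_{m:\,m\le L_m}(m/L_m)^{1/4}\le C,\qquad\sum_m\frac{N}{\gamma_m^2\max(m,L_m)}\le CR,
\end{gathered}
\end{equation}
with absolute constants. The first bound holds because $|\mM|\le C\log N$. The second holds because $m\gamma_m^4\ge2^{j-1}j^{-8}R^3$. For the third, let $j'$ be the last index with $m\le L_m$. For $j\le j'$ we then have $m/L_m\le2^{j-j'}(j'/j)^6\le2^{j-j'}(1+j'-j)^6$. The fourth sum is at most $CN/R^2$, which suffices if $R\ge N^{1/3}$. It is also at most $CN/R^4+CN\log^3N/(RL)$, which suffices otherwise.

\emph{Step 2: a product posterior.} Call a dyadic $I$ \emph{cut} if $\theta^*$ is not constant on $I$. Call it \emph{quiet} if $\theta^*$ is constant on $(I^-\cup I\cup I^+)\cap(0,n]$. Among the intervals of a given length, each jump cuts at most one and prevents at most three from being quiet. If $I$ is cut and $|I|\le L/2$, then $I^-\cup I\cup I^+$ lies in $(0,n]$ and contains exactly one jump, whose size is $|z_I^*|$.

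Define $V^0$ from (\ref{prior}) by replacing each maximum by $T_{m,I}$ if $I$ is quiet, and by $0$ otherwise. Then
\[
V^0=\frac{\|\theta^\circ\|^2}{2n}+\sum_{|J|\in\mM}\lambda_J|x_J|,\qquad
\lambda_J=\gamma_m+\frac1{\sqrt m}\sum_{I\supset J\ {\rm quiet},\ |I|\le L_m}w_m(|I|)\quad(m=|J|).
\]
Let $\mu^0$ be the corresponding posterior, and let $E^0$ average over both $y$ and $\mu^0$. Under $E^0$ the $x_J$ are independent and follow Lemma \ref{oned}.

Fix a scale with $m\le L_m$. For an uncut $J$ of length $m$, let $r(J)$ be the largest length, not exceeding $L_m$, of a quiet interval containing $J$. Put $r(J)=0$ if there is none. At most $3k$ intervals have $r(J)=0$, and they have $\lambda_J\ge1$. All the others have $\lambda_J\ge w_m(r(J))/\sqrt m$. If $r(J)=r\in[m,L_m/2]$, then the ancestor of $J$ of length $2r$ is not quiet or extends beyond $n$. So there are at most $(3k+1)2r/m$ such $J$. Finally, at most $n/m$ intervals have $r(J)>L_m/2$. By (\ref{par}),
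\begin{equation}\label{sums}
\sum_r\frac{r}{w_m(r)^2}\le\frac{C\sqrt{L_m/m}}{\gamma_m^2}\le C,\qquad
\sum_r\frac{r}{\sqrt m\,w_m(r)}\le\frac{C\sqrt{L_m/m}}{\gamma_m}\le C\gamma_m .
\end{equation}
It follows that
\[
\sum_{|J|=m,\ J\ {\rm uncut}}\lambda_J^{-2}\le Ck+\frac{Cn}{\gamma_m^2\max(m,L_m)},
\]
and this is immediate when $m>L_m$.

By Lemma \ref{oned} and (\ref{par}), the uncut coefficients therefore contribute at most $CkR$ to $E^0\|\xi\|^2$. The cut coefficients have $\lambda_J=\gamma_m$ and contribute at most $k\sum_m(3+2\gamma_m^2)\le CkR$. The coefficients with $|J|<R$ are set to zero. They contribute at most $kH^2R$, since $x_J^{*2}\le H^2|J|$ and at most $k$ of each length are nonzero. The component $\theta^\circ$ has dimension at most $2k+\log_2N$ and contributes at most twice that plus $H^2/n$. Hence
\begin{equation}\label{e0}
E^0\|\xi\|^2\le CkR .
\end{equation}

\emph{Step 3: the gates at the jumps.} Call a pair $(m,I)$ with $m\le|I|\le L_m$ \emph{open} if $I$ is cut and $|z_I^*|\ge2\delta_m$. Fix an open pair. At most one $J\subset I$ of length $m$ is cut, and it has $|x_J^*|\le\sqrt m\,|z_I^*|/2$. The other $J\subset I$ have $r(J)\le|I|/2$. As only one jump is involved, at most three of them have $r(J)=0$, and at most $6r/m$ have $r(J)=r$. Lemma \ref{oned} and (\ref{sums}) give
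\[
E^0T_{m,I}\le|z_I^*|/2+C\gamma_m/\sqrt m\le C_1|z_I^*|,\qquad\Var^0(T_{m,I})\le C/m,
\]
where $C_1\ge1$ is an absolute constant that does not depend on $A$. Set $A=4C_1$. Then $g_{m,I}^*\ge2C_1|z_I^*|\ge E^0T_{m,I}+\delta_m$. From
\begin{equation}\label{hinge}
(t-\delta)_+\le t^2/(4\delta)\qquad(\delta>0)
\end{equation}
we get $E^0(T_{m,I}-g^*_{m,I})_+\le C/(\sqrt m\,\gamma_m)$. Put
\[
Y=\sum_{(m,I)\ {\rm open}}w_m(|I|)\,(T_{m,I}-g_{m,I}^*)_+ .
\]
Since $\sum_rw_m(r)\le C\gamma_m\sqrt{L_m}$, the bounds (\ref{par}) give
\begin{equation}\label{Y}
E^0Y\le Ck\sum_m\sqrt{L_m/m}\le Ck\sum_m\gamma_m^2\le CkR .
\end{equation}

\emph{Step 4: freezing the gates.} Define $V^1$ from (\ref{prior}) by replacing each maximum by the constant $g^*_{m,I}$ if $(m,I)$ is open, and by $\max(T_{m,I},g_{m,I}^*)$ otherwise. This function is convex. Let $\mu^1$ be its posterior. Quiet intervals have $g^*_{m,I}=0$, so $V^1-V^0$ is a nondecreasing function of the variables $|x_J|$. By Lemma \ref{facts}(iii), for every $y$,
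\[
\mu^1(Y)\le\mu^0(Y),\qquad\mu^1(x_J^2)\le\mu^0(x_J^2).
\]
If $V^1-V^0$ depends on $x_J$, with $|J|=m$, then $J$ is uncut or contains a single jump smaller than $2\delta_m$. In that case $|x_J^*|\le\gamma_m$, and
\[
\mu^1\big((x_J-x_J^*)^2\big)\le2\mu^0(x_J^2)+2x_J^{*2}\le4\mu^0\big((x_J-x_J^*)^2\big)+6x_J^{*2}.
\]
All other coordinates have the same law under $\mu^1$ and $\mu^0$. Therefore
\begin{equation}\label{e1}
\mu^1(\|\xi\|^2+Y)\le\mu^0(4\|\xi\|^2+Y)+CkR .
\end{equation}

\emph{Step 5: releasing the gates.} For each $r$ we have $\sum_{|I|=r}z_I(\xi)^2\le4\|\xi\|^2/r$. For quiet $I$, (\ref{hinge}) gives
\[
0\le\max(T_{m,I},g_{m,I})-T_{m,I}\le Az_I(\xi)^2/(4\delta_m).
\]
Since $\sum_rw_m(r)/(r\delta_m)\le C(m/L_m)^{1/4}$, the quiet intervals contribute between $0$ and $C\|\xi\|^2$ to $V-V^1$, by (\ref{par}). For the other intervals, $|g_{m,I}-g^*_{m,I}|\le A|z_I(\xi)|$, and there are at most $3k$ of each length. So replacing their gates by $g^*_{m,I}$ changes $V$ by at most
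\[
C\sum_m\sum_rw_m(r)\sqrt{k/r}\,\|\xi\|\le C\sqrt k\sum_m\gamma_m\|\xi\|\le C\sqrt{kR}\,\|\xi\|.
\]
After this replacement, their terms exceed those of $V^1$ by exactly $Y$. Altogether,
\[
-C\sqrt{kR}\,\|\xi\|\le V-V^1\le C\sqrt{kR}\,\|\xi\|+C\|\xi\|^2+Y .
\]
Let $\mu=\pi_{\rm G}(\cdot|y)$. Jensen's inequality gives ${\rm KL}(\mu\|\mu^1)\le\mu^1(V-V^1)-\mu(V-V^1)$. By Lemma \ref{facts}(ii),
\[
\begin{split}
\mu(\|\xi\|^2)&\le2\mu^1(\|\xi\|^2)+4\,{\rm KL}(\mu\|\mu^1)\\
&\le C\mu^1(\|\xi\|^2+Y)+CkR+C\sqrt{kR\,\mu(\|\xi\|^2)} .
\end{split}
\]
Hence $\mu(\|\xi\|^2)\le C\mu^1(\|\xi\|^2+Y)+CkR$. Averaging over $y$ and using (\ref{e0}), (\ref{Y}) and (\ref{e1}) completes the proof. \qed

\vskip0.2in
{\noindent\bf Proof of Corollary \ref{cor}}

In the stated range $\rho(N,L/\log^3N)=N^{1/5}$, which gives the first claim. For any log-concave prior let $Z=\|\theta-\theta^*\|$. By Lemma \ref{facts}(ii), $\Var(Z|y)\le1$, and the gradient $\nabla_yE(Z|y)=\Cov(Z,\theta|y)$ has norm at most $1$. The Gaussian Poincar\'e inequality then gives $\Var(Z)\le2$ under the joint law of $y$ and $\theta$. Since $EZ^2=\mR(\pi,\theta^*)$, we get $E\{Z-\mR(\pi,\theta^*)^{1/2}\}^2\le2\Var(Z)\le4$. Both limits follow from Chebyshev's inequality. \qed

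\vskip0.2in
{\noindent\bf Proof of Theorem \ref{thm3}}

In this proof $E$ and $P$ refer to $\pi_\lambda(\cdot|y)$, $\xi=\theta-\theta^*$, and constants may depend on $h$. By Lemma \ref{facts}(ii), $\Var\|\xi\|\le1$. So it suffices to show that $E\|\xi\|^2\ge c\sqrt{nk}$ for all $\lambda$, on a set of $y$ whose probability tends to one. Let $U$ be the negative log posterior density, let $p_i$ be the posterior density of $\vartheta_i$, and let $q_i=P(\vartheta_i<0)$.

\emph{The case $\lambda\le\sqrt N$.} By the Cram\'er--Rao inequality, the posterior covariance satisfies $\Sigma\succeq{\cal I}^{-1}$, where ${\cal I}=E(\nabla U\nabla U^T)$. With $e_i$ the coordinate vectors, integration by parts gives
\[
{\cal I}=I_n+\lambda_1^{-1}e_1e_1^T+\sum_{i\ge2}2\lambda p_i(0)(e_i-e_{i-1})(e_i-e_{i-1})^T .
\]
For $i\ge2$, $\partial_iU$ has mean zero and lies within $2\lambda$ of $\theta_i-y_i$. So $2\lambda p_i(0)\le{\cal I}_{ii}\le(1+2\lambda)^2$. The ordered eigenvalues of the path Laplacian are at most $10j^2/n^2$, $j=0,\dots,n-1$. Hence ${\cal I}$ has at least $n/(1+2\lambda)-1$ eigenvalues not exceeding $11$. It follows that $\tr\Sigma\ge cn/\sqrt N=c\sqrt{nk}$ for every $y$.

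\emph{The case $\lambda>\sqrt N$.} We use three relations, valid for $i\ge2$, with $i<n$ in the last:
\begin{gather}
\lambda(1-2q_i)=\sum_{j\ge i}(\varepsilon_j-E\xi_j),\label{l1}\\
\lambda q_i\,E\vartheta_i\le e,\label{l2}\\
\lambda q_i\ge\frac{\exp\{-3-E(\theta_{i-1}-y_i)^2\}}{E|\vartheta_i|+E|\vartheta_{i+1}|+1/\lambda}.\label{l3}
\end{gather}
Equation (\ref{l1}) is the identity $E\sum_{j\ge i}\partial_jU=0$.

For (\ref{l2}), assume that $E\vartheta_i>0$. The function $e^{\lambda|t|}p_i(t)$ is log-concave, so it is nonincreasing on $[0,\infty)$ or nondecreasing on $(-\infty,0]$. In the first case $E\vartheta_i\le1/\lambda$. In the second case $\lambda q_i\le p_i(0)$. By Lemma \ref{facts}(i), $p_i\ge p_i(0)/e$ on $[0,E\vartheta_i]$, so $p_i(0)E\vartheta_i\le e$.

For (\ref{l3}), condition on all coordinates except $\theta_i$, and let $K$ be the real interval between $\theta_{i-1}$ and $\theta_{i+1}$. The conditional density of $\theta_i$ is proportional to $\exp\{-(t-y_i)^2/2-2\lambda\,{\rm dist}(t,K)\}$. This function has integral at most $|\vartheta_i|+|\vartheta_{i+1}|+1/\lambda$. On $[\theta_{i-1}-1/\lambda,\theta_{i-1}]$ it is at least $\exp\{-3-(\theta_{i-1}-y_i)^2\}$. Now apply Jensen's inequality to the convex function $(u,v)\mapsto e^{-u}/v$.

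Let $M=\lfloor\sqrt N\rfloor$, and let $\eta>0$ be a small constant. The constants $c,C$ below do not depend on $\eta$. To a jump between $\tau$ and $\tau+1$ attach the window $Q=(\tau-M,\tau+M]$. Each index lies in at most two windows. Call $Q$ \emph{regular} if $\sum_Q\varepsilon_i^2\le4M$ and every sum of consecutive $\varepsilon_i$ in $Q$ is at most $\eta M$ in absolute value. By the inequalities of Chebyshev and Kolmogorov, a window is regular with probability $1-o(1)$. So at least half of the windows are regular, with probability tending to one. It remains to show that $\sum_QE\xi_i^2\ge\eta^2M$ for every regular $Q$.

Suppose that this fails, and by symmetry let the jump be upward. Call $i\in Q$ \emph{typical} if $|E\xi_i|\le h/4$. At most $16\eta^2M/h^2\le M/4$ indices are not typical. The posterior mean rises by at least $h/2$ between the nearest typical indices on the two sides of the jump. So for large $M$, some $i_0\in Q$ has $E\vartheta_{i_0}\ge c/(\eta^2M)$, and (\ref{l2}) gives $\lambda q_{i_0}\le C\eta^2M$. By (\ref{l1}), regularity and the Cauchy--Schwarz inequality,
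\begin{equation}\label{l4}
\lambda q_i\le C\eta M\qquad\mbox{for all }i\in Q,\ i\ge2 .
\end{equation}
In particular $q_i\le C\eta$. Lemma \ref{facts}(i) gives $E(\vartheta_i)_-\le(q_iE\vartheta_i^2)^{1/2}\le C\sqrt\eta\,E|\vartheta_i|$. Hence $E|\vartheta_i|\le2E\vartheta_i$ if $\eta$ is small.

Choose typical indices $i_1\le\tau-M/2$ and $i_2>\tau+M/2$. Telescoping gives $\sum_{i_1<i\le i_2}E|\vartheta_i|\le4H+h$. Also $\sum_QE(\theta_i-y_i)^2\le10M$. So some $i$ with $i_1<i<i_2$ satisfies both $E|\vartheta_i|+E|\vartheta_{i+1}|\le C/M$ and $E(\theta_i-y_i)^2\le C$. By Lemma \ref{facts}(i), also $E(\theta_{i-1}-y_i)^2\le C$. Then (\ref{l3}) gives $\lambda q_i\ge cM$, which contradicts (\ref{l4}) for small $\eta$. \qed

\end{document}
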